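\documentclass[12pt]{article}
\usepackage{enumerate,amsmath,amssymb}
\newcommand{\noi}{\noindent}
\newcommand{\vsp}{\vskip 1em}
\newcommand{\ve}{\varepsilon}
\newcommand{\pf}{\vspace{0.2cm}\noi\textbf{Proof} }
\def\qed{\hfill\vrule height6pt width6pt depth0pt}

\title{The complexity of coalitional foresight in Cournot markets with unequal capacities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noi We ask whether firms that leave a cartel can compute what the other firms will do. We consider one-good Cournot markets with linear demand, unequal capacities and convex piecewise linear costs, with data written in binary. Call beliefs responsive if, for some fixed $\alpha>\beta$, the remaining firms are expected to stay together with probability at least $\alpha$ when their own core is non-empty and at most $\beta$ when it is empty. We show that non-emptiness of the core is PSPACE-hard under every responsive system of beliefs, and that no such system can be sampled in polynomial time unless PSPACE $=$ BPP. We also prove PSPACE-hardness for the pessimistic recursive core and for Ray--Vohra bargaining over the gains from collusion, with discount factor at least $1/2$. Whether monopoly is an equilibrium binding agreement with side payments is PSPACE-complete. It remains so if the only alternative is that all equilibrium prices are at most $10/11$ of the monopoly price.
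\end{abstract}

\noi{\small\emph{Keywords}: Cooperative game; externalities; Cournot market; core; farsightedness; computational complexity

\noi\emph{JEL Classification}: C71, C63, L13}

\section{Introduction}

What a firm earns by leaving a cartel depends on whether the rest of the cartel survives. Survival depends on what the next firm would earn by leaving, and so on. Several theories follow this reasoning to its end. They include equilibrium binding agreements (Ray \& Vohra 1997), coalitional bargaining with externalities (Ray \& Vohra 1999) and recursive cores (Huang \& Sj\"ostr\"om 2003, K\'oczy 2007).

Lekeas \& Stamatopoulos (2014) argue that firms cannot carry out such calculations. They let a deviant coalition use a simple probability distribution over the partitions of the outsiders, and they find that the core of a large symmetric linear market is then non-empty. Stamatopoulos (2018) and Lekeas \& Stamatopoulos (2026) develop this approach for other symmetric games.

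The argument for heuristics rests on the large number of partitions and on the NP-hardness of finding one with maximal total payoff (Sandholm et al.\ 1999). Neither fact settles the matter for an oligopoly. Total profit is always maximized by monopoly. With identical firms and constant marginal costs, a recursive forecast of the outsiders' behavior can be computed quickly (see section 3.1). So two questions remain. Is foresight really hard in a market? If so, is there a feasible heuristic that retains some of it?

We answer both questions, in the worst-case sense, for markets with linear demand and unequal capacities. Our main result uses the framework of probabilistic beliefs. Suppose that beliefs give the survival of a cartel probability at least $\alpha$ when its core, computed under these same beliefs, is non-empty, and at most $\beta$ when it is empty. If $\alpha\le\beta$, a rule that ignores the market meets this requirement. We show that if $\alpha>\beta$, every rule that meets it is PSPACE-hard (Proposition 1). For instance, it is intractable to give stable cartels a chance of at least 51\% and unstable ones a chance of at most 49\%. Here PSPACE is the class of problems solvable with polynomial memory. It contains NP and the whole polynomial hierarchy.

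In the second part of the paper we treat specific theories. We prove hardness for the pessimistic recursive core (Proposition 2), for equilibrium binding agreements with side payments (Proposition 3), and for stationary bargaining over the gains from collusion with discount factor at least $1/2$ (Proposition 4). For binding agreements the problem is PSPACE-complete, and it is hard even to approximate the highest equilibrium price within a fixed percentage.

The markets that we construct have one good and no uncertainty, and their Cournot equilibria are explicit. Their capacities, however, range over exponentially different scales. We make no claim about markets whose data are small integers.

The proposal to judge cooperative solutions by their complexity is due to Deng \& Papadimitriou (1994). Without externalities, and with worths computable in polynomial time, non-emptiness of the core lies in coNP (Greco et al.\ 2011). For oligopolies, Maymin (2026) gives NP-hardness results on sustaining and monitoring collusion, and Hajiaghayi \& Mahdavi (2026) study the complexity of Cournot equilibria in networks. These papers do not treat the formation of coalitions by farsighted firms, and we know of no earlier hardness result for that problem. Our construction builds on an observation of Ray \& Vohra (1997): a coalition can be stable precisely because a smaller one is not.

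Section 2 describes the model. Section 3 constructs the markets and proves the result on beliefs. Section 4 covers the three theories of farsighted behavior, and section 5 concludes.

\section{The model}

There is a set $N=\{0,1,\dots,n-1\}$ of firms selling one good.

\vsp\noi\emph{Assumptions}

\vspace{0.1cm}\noi\emph{A1. Each firm owns finitely many plants. Each plant has a capacity and a constant non-negative unit cost.}

\vspace{0.1cm}\noi\emph{A2. Inverse demand is $p=Z-Q$, where $Z$ is at least the total capacity.}

\vspace{0.1cm}\noi\emph{A3. All data are rational numbers written in binary.}

\vsp\noi Given a partition $\pi$ of $N$, its coalitions compete in quantities, each operating the plants of its members. Equilibrium profits are unique and computable in polynomial time (Lemma A1 in the Appendix). The \emph{gain} $u(S,\pi)$ of $S\in\pi$ is its profit minus the sum of its members' profits when all firms stand alone. Side payments within a coalition are unrestricted. We write $y(S)=\sum_{i\in S}y_i$.

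A \emph{state} $\sigma$ is a possibly empty collection of disjoint coalitions that have already left. Let $R\ne\emptyset$ be the set of remaining firms. A \emph{belief system} assigns to each market and each non-empty state a probability distribution $f_\sigma$ over the partitions of $R$. In state $\sigma$ the remaining firms face the game
$$v_\sigma(R)=u(R,\sigma\cup\{R\}),\qquad
v_\sigma(S)=\sum_{\pi}f_{\sigma\cup\{S\}}(\pi)\,u(S,\sigma\cup\{S\}\cup\pi)$$
for $\emptyset\neq S\subsetneq R$, where $\pi$ runs over the partitions of $R\setminus S$. Its core is
$${\cal C}_\sigma=\{y:\ y(R)=v_\sigma(R),\ y(S)\ge v_\sigma(S)\text{ for all }S\}.$$
For the empty state we obtain the core ${\cal C}_f$ of Lekeas \& Stamatopoulos (2014), expressed in gains.

A belief system is \emph{$(\alpha,\beta)$-responsive} if in every non-empty state with $|R|\ge2$,
\begin{equation}\label{resp}
f_\sigma(\{R\})\ge\alpha\ \text{ if }{\cal C}_\sigma\neq\emptyset,\qquad
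f_\sigma(\{R\})\le\beta\ \text{ if }{\cal C}_\sigma=\emptyset .
\end{equation}
Nothing is assumed about the way in which $R$ splits when it does split.

\subsection{Markets with one flexible firm}

Suppose that each firm $i\ne0$ has a single plant, with zero cost and capacity $\omega_i>0$. We call these firms \emph{rigid}. Put $\omega_0=0$ and $W=\omega(N)$. The \emph{cartel} of a partition is the coalition that contains firm 0.

Let $E\subseteq[0,W]$ be a finite union of intervals with rational endpoints. With $|\cdot|$ denoting length, define
$$G(w)=\tfrac12\,|E\cap[0,w]|,\qquad \Phi(w)=\int_0^wG(t)\,dt,\qquad \bar G=G(W).$$
We abbreviate $G(\omega(S))$ and $\Phi(\omega(S))$ to $G(S)$ and $\Phi(S)$.

\vsp\noi\textbf{Lemma 1} \emph{Let $Z=3W$. One can construct, in polynomial time, plants for firm 0 with the following property. In every partition with cartel $S$, the price is $2W-\bar G+G(S)$, the cartel gains $\Phi(S)$, and any other coalition $S'$ gains $\omega(S')G(S)$.}

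\pf List the intervals of $E$ from left to right as $[t_k,t_k+2\gamma_k]$, and let $\Gamma_k=\gamma_1+\dots+\gamma_k$. Give firm 0 a plant of capacity $\gamma_k$ and unit cost
$$c_k=2W-2\bar G-t_k+2\Gamma_{k-1}$$
for each $k$. These costs are positive, since $2\bar G\le W$, and they are non-increasing in $k$.

The marginal revenue of a coalition is always at least $Z-2(W+\bar G)\ge0$, so all zero-cost plants run at capacity. Let $p_0=2W-\bar G$. If firm 0 leaves $g$ units of capacity idle, beginning with plant 1, a cartel with $\omega(S)=w$ has revenue $(p_0+g)(w+\bar G-g)$. Its profit is strictly concave in $g$. For $\Gamma_{k-1}<g<\Gamma_k$ the derivative is
$$w+\bar G-2g-p_0+c_k=w-t_k-2(g-\Gamma_{k-1}).$$
Hence the cartel chooses $g=G(w)$. As $G(0)=0$, the price is $p_0$ when all firms stand alone. This gives the price and the outsiders' gains. The gain of the cartel vanishes at $w=0$, and by the envelope theorem its derivative in $w$ is $G(w)$. \qed

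\vsp\noi Since $G$ is continuous and non-decreasing, for $0\in S\subseteq R$ we have
\begin{equation}\label{joint}
\Phi(S)+\omega(R\setminus S)G(S)\le\Phi(R),\quad\text{strictly if }G(S)<G(R).
\end{equation}
So firms cannot raise their joint gain by splitting.

\subsection{An example}

Take three rigid firms of capacity 100 and $(1,0)$-responsive beliefs. First let $E=[188,200]$. A cartel with two rigid firms gains 36, and all gains vanish if it splits, so it stays together. Each rigid firm therefore gains $100\,G(200)=600$ by leaving the grand coalition. Since $\Phi(300)=636$, the core is empty.

Now add the interval $[98,100]$ to $E$. A cartel with one rigid firm stays together and raises the price by 1. A cartel with two rigid firms gains 137, and it splits because each of them gains 100 by leaving. A firm that leaves the grand coalition now gains at most 100, whereas $\Phi(300)=837$. Giving 100 to each rigid firm and 537 to firm 0 is a core allocation. One small plant has reversed the fate of each larger cartel.

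\section{Results}

We use the following problem. Given non-negative integers $a_1,\dots,a_d,T$, with $d\ge2$ even, decide whether
\begin{equation}\label{qss}
\forall x_1\,\exists x_2\cdots\forall x_{d-1}\,\exists x_d\in\{0,1\}:\quad \sum_{j}a_jx_j=T.
\end{equation}
Subset-sum games of this kind are known to be PSPACE-hard (see Fearnley \& Jurdzi\'nski 2015). We recall the argument for this version. Truth of quantified Boolean formulas with three literals per clause is PSPACE-complete (Stockmeyer \& Meyer 1973). Use one decimal digit for each clause. Let each value of each variable contribute, in that digit, the number of literals that it makes true. Add two innermost existential variables per clause, each contributing 0 or 1, and require every digit to equal 3. Finally, subtract the smaller contribution of each variable from both of its contributions and from the target, and insert variables with $a_j=0$ so that the quantifiers alternate.

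\vsp\noi\emph{The market.} Let $D=d+1$, $a_D=0$, $A=1+T+\sum_ja_j$ and $\theta=3D$. Fix an integer $m\ge3\theta$ and put
$$n=2mD+1,\qquad \ve=\frac1{100n},\qquad K=\frac{4\theta A}{\ve},\qquad b_j=K^{D+2-j}.$$
The rigid firms form groups $L_1,\dots,L_D$. Group $L_j$ has $m$ firms of capacity $b_j$ and $m$ firms of capacity $b_j-a_j$. For $0\le j\le D$ let
$$W_j=W-(b_1+\dots+b_j),\qquad r_j=W_j+\tau_j,$$
where $\tau_j=-K$ for $j<d$, $\tau_d=T$ and $\tau_D=T+1$. Define
$$g_0=\frac12,\qquad g_{j+1}=\frac{Kg_j}{(\theta-1)b_{j+1}},\qquad e_j=b_{j+1}g_{j+1}\qquad(0\le j\le d),$$
and $g_{D+1}=0$. Note that $g_{j+1}\le g_j/K$. Apply Lemma 1 with
$$E=\bigcup_{j=0}^D\big[\,r_j-2(g_j-g_{j+1}),\ r_j\,\big].$$
These intervals are disjoint and have length at most 1. Thus
\begin{equation}\label{steps}
G=g_j\ \text{ on }[r_j,\,r_{j-1}-1],\qquad G\le g_{j+1}\ \text{ on }[0,\,r_j-1],
\end{equation}
where the first interval is $[r_0,W]$ if $j=0$. Call this market $M$. It can be written down in time polynomial in $m$ and the length of (\ref{qss}).

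A \emph{position} of level $j$ is a set $R$ obtained from $N$ by removing one firm from each of $L_1,\dots,L_j$. Then $\omega(R)=W_j+s$, where $s=\sum_{h\le j}a_hx_h$ and $x_h\in\{0,1\}$ records the kind of firm removed from $L_h$. The position is \emph{active} if $s\ge\tau_j$. Its \emph{children} are the positions $R\setminus\{i\}$ with $i\in L_{j+1}$. A position is \emph{good} if it is active and has no good child.

At level $D$ there are no children, so a position is good if and only if $s>T$. Hence a position of level $d$ is good if and only if $s=T$. All positions of lower level are active. It follows that
\begin{equation}\label{root}
N\text{ is good if and only if (\ref{qss}) is true.}
\end{equation}
An active position that is not good has level at most $d$, and it has at least $m$ good children.

The next lemma shows that the only large gains from leaving a position arise when an active child stays behind.

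\vsp\noi\textbf{Lemma 2} \emph{Let $R$ be an active position of level $j$ and let $0\in S\subsetneq R$.}
\begin{enumerate}[(a)]
\item \emph{$G(S)<G(R)$ and $\Phi(R)\ge g_D^2$. If $R$ is good and $j\ge d$, then $G(S)=\Phi(S)=0$.}
\end{enumerate}
\emph{If $j\le d$, the following also hold, with $e=e_j$.}
\begin{enumerate}[(a)]\setcounter{enumi}{1}
\item \emph{For $i\in R\setminus S$, the number $\omega_iG(S)$ lies in $[(1-\ve)e,e]$ if $S$ is an active child of $R$, and is at most $\ve e$ otherwise.}
\item \emph{$\Phi(S)\le(1+\ve)e$, and $\Phi(S)\le\ve e$ unless $L_{j+1}\subseteq S$.}
\item \emph{$\Phi(R)\le(\theta+\ve)e$. If $j<d$, then $\Phi(R)\ge(\theta-\ve)e$.}
\end{enumerate}

\pf Every rigid firm has capacity at least $K^2-A$. By (\ref{steps}), at each level $h$,
\begin{itemize}
\item[$(*)$] $G=g_h$ at an active position, while $G\le g_{h+1}$ at an inactive position and at any set obtained from a position by removing rigid firms.
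\end{itemize}

(a) The first inequality follows from $(*)$. The second holds because $\Phi(r_D)=g_D^2$. If $R$ is good and $j\ge d$, then $\omega(S)\le W_D+T=r_D-1$, and $G$ vanishes up to that point.

(b) If $S$ is an active child, then $G(S)=g_{j+1}$ and $b_{j+1}-A\le\omega_i\le b_{j+1}$. Otherwise let $i\in L_h$. If $h>j+1$, then $\omega_i\le b_{j+1}/K$ and $G(S)\le g_{j+1}$. If $h=j+1$, then $(*)$ for $R\setminus\{i\}$ gives $G(S)\le g_{j+1}/K$. If $h\le j$, then $\omega(S)\le W_j+2A-b_j\le W_D$, so $G(S)=0$.

(c) The interval $[r_{j+1}-1,W_{j+1}+A]$ has length at most $2K$, and $G\le g_{j+1}$ on it. To its left $G\le g_{j+1}/K$, and $G$ is positive only on a set of length at most $r_{j+1}-r_D\le b_{j+1}$. Since $b_{j+1}\ge K^2$,
$$\Phi(W_{j+1}+A)\le 2Kg_{j+1}+e/K\le 3e/K.$$
This proves the second claim. On $[W_{j+1}+A,r_j-1]$ we have $G=g_{j+1}$, and the length of this interval lies between $b_{j+1}-2K$ and $b_{j+1}$. Therefore
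\begin{equation}\label{mid}
(1-2/K)e\le\Phi(r_j-1)\le(1+3/K)e.
\end{equation}
The first claim follows, as $\omega(S)\le r_j-1$.

(d) The difference $\Phi(R)-\Phi(r_j-1)$ lies between $g_j(s-\tau_j)$ and $g_j(s-\tau_j+1)$, where $g_j=(\theta-1)e/K$. We always have $s-\tau_j+1\le K+A$, and $s-\tau_j\ge K$ if $j<d$. Now use (\ref{mid}) and $\ve=4\theta A/K$. \qed

\vsp\noi For a good position $R$ of level $j$ we define a division $y^R$ of $\Phi(R)$. If $j\ge d$, it is the equal division. If $j<d$, each rigid firm receives $2\ve e_j$ and firm 0 receives the rest, which exceeds $2e_j$ by Lemma 2(d).

\subsection{Responsive beliefs}

Recall that BPP is the class of problems solvable in polynomial time by a randomized algorithm with bounded error.

\vsp\noi\textbf{Proposition 1} \emph{Fix rational numbers $0\le\beta<\alpha\le1$ and consider markets satisfying A1--A3.}
\begin{enumerate}[(a)]
\item \emph{From an instance of (\ref{qss}) one can construct in polynomial time a market in which, under every $(\alpha,\beta)$-responsive belief system, ${\cal C}_f\ne\emptyset$ if and only if (\ref{qss}) is true. So non-emptiness of the core is PSPACE-hard under each such system.}
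\item \emph{No $(\alpha,\beta)$-responsive system can be sampled in polynomial time, given the market and the state, unless PSPACE $=$ BPP.}
\item \emph{Some $(1,0)$-responsive system is computable in polynomial space.}
\end{enumerate}

\pf (a) Take $M$ with $m=\lceil3\theta/(\alpha-\beta)\rceil$. Put $\lambda_0=0$, $\lambda_i=\beta e_{h-1}$ for $i\in L_h$, and $\zeta=\ve g_D^2$. Note that $\zeta<\ve e_j$ for every $j$. By Lemma A2 we can add plants to $M$ so that, up to an error of at most $\zeta$,
\begin{equation}\label{bonus}
\text{the cartel $S$ gains }\Phi(S)+\lambda(S),\quad\text{another coalition $S'$ gains }\omega(S')G(S).
\end{equation}
Consider a state $\sigma$ whose remaining set is an active position $R$ of level $j$. We show by downward induction on $j$ that ${\cal C}_\sigma\ne\emptyset$ if and only if $R$ is good.

Suppose that $R$ is good. Give $y_i=y_i^R+\lambda_i$ to each rigid firm and the rest of $v_\sigma(R)$ to firm 0. Then $y_0\ge y_0^R-\zeta$. If $j\ge d$, every $y_i^R$ exceeds $2\zeta$, and Lemma 2(a) shows that no coalition blocks.

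Let $j<d$ and $e=e_j$. If $0\in S\subsetneq R$, Lemma 2(c) gives
$$v_\sigma(S)\le(1+\ve)e+\lambda(S)+\zeta<y(S).$$
If $0\notin S$ and $R\setminus S$ is not an active child, no active child can form after $S$ leaves. Lemma 2(b) then gives $v_\sigma(S)\le|S|\ve e+\zeta<y(S)$. Finally, let $R\setminus\{i\}$ be an active child. It is not good, so by induction its core is empty. By (\ref{resp}) it stays together with probability at most $\beta$. Hence
$$v_\sigma(\{i\})\le\beta e+\ve e+\zeta<y_i.$$
Thus $y\in{\cal C}_\sigma$.

Suppose next that $R$ is not good, and again let $e=e_j$. Choose a set $X\subseteq L_{j+1}$ of $m$ firms such that $R\setminus\{i\}$ is good for each $i\in X$. By induction and (\ref{resp}), each of these children stays together with probability at least $\alpha$. So
$$v_\sigma(R\setminus X)+\sum_{i\in X}v_\sigma(\{i\})\ge\lambda(R\setminus X)+m\alpha(1-\ve)e-(m+1)\zeta,$$
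whereas
$$v_\sigma(R)\le\lambda(R\setminus X)+m\beta e+(\theta+\ve)e+\zeta.$$
The first bound exceeds the second by at least
$$\big(m(\alpha-\beta)-\theta-(2m+3)\ve\big)e>0.$$
Hence ${\cal C}_\sigma=\emptyset$. This completes the induction, and (a) follows from (\ref{root}).

(b) Let one firm of $L_1$ leave. The resulting position is active. It stays together with probability at least $\alpha$ if it is good and at most $\beta$ otherwise. A constant number of samples distinguishes the two cases with error below $1/6$. Doing this for both kinds of firm in $L_1$ decides whether $N$ is good.

(c) Let the remaining firms stay together if their core is non-empty, and split into singletons otherwise. By Helly's theorem, the core is empty if and only if some $n+1$ or fewer of its constraints are inconsistent. We can run through these sets of constraints in polynomial space. Each worth requires one recursive call, for a state with fewer remaining firms, and one Cournot equilibrium. The recursion has depth at most $n$. \qed

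\vsp\noi The terms $\lambda_i$ are what allows the gap $\alpha-\beta$ to be arbitrarily small. Firm $i$ brings $\lambda_i$ to any cartel that it joins. This amount covers its temptation to leave when the survival probability is at most $\beta$. It cannot be used to pay another firm, because firms $0$ and $i$ can leave together and keep it.

Unequal firms are essential. With identical firms, a constant unit cost and no binding capacities, a state is described by the number of remaining firms and the number of coalitions that have left. Its core is non-empty if and only if $v_\sigma(S)/|S|$ is maximal at $S=R$. The system in (c) is then computed with $O(n^3)$ operations, although the number of partitions is the same.

Proposition 1 also applies to small departures from the logit heuristic. Normalize demand to $p=1-Q$. The logit distribution gives a partition of the remaining firms probability proportional to the exponential of their total profit. Define \emph{$\eta$-farsighted logit beliefs} recursively as follows. With probability $1-\eta$ the partition is drawn from the logit distribution. With probability $\eta$ the remaining firms stay together if ${\cal C}_\sigma\neq\emptyset$ and split into singletons otherwise.

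\vsp\noi\textbf{Corollary 1} \emph{For every fixed rational $\eta\in(0,1]$, non-emptiness of the core under $\eta$-farsighted logit beliefs is PSPACE-hard for markets satisfying A1--A3 with $Z=1$.}

\pf Use the market of Proposition 1 with $\alpha=\eta$ and $\beta=\eta/2$, and divide all quantities and unit costs by $Z$. All profits are divided by $Z^2$. The proof of Proposition 1(a) uses (\ref{resp}) only at positions. A position has at least $2m$ firms, and hence at least $2^{2m-1}$ partitions. Total profits lie in $[0,1/4]$. So the logit probability of staying together is at most $2^{2-2m}\le\eta/2$, and (\ref{resp}) holds at every position. \qed

\section{Farsighted firms}

In this section $M$ is the market of section 3 with $m=3\theta$, without additional plants. Its gains are given exactly by Lemma 1. Note that
\begin{equation}\label{many}
\tfrac12\,m(1-\ve)>\theta+\ve.
\end{equation}

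\subsection{The recursive core}

We use the pessimistic recursive core of K\'oczy (2007). An outcome of a state is a partition of the remaining firms, with a division of the gain of each coalition. A set $S$ of these firms may deviate by forming one or more coalitions. The possible reactions of the others are the outcomes in the recursive core of the resulting state, or all its outcomes if that core is empty. The deviation dominates an outcome if, after every possible reaction, the deviant coalitions can make all their members better off. The recursive core consists of the undominated outcomes.

\vsp\noi\textbf{Proposition 2} \emph{The pessimistic recursive core of $M$ is non-empty if and only if (\ref{qss}) is true. So its non-emptiness is PSPACE-hard under A1--A3.}

\pf Let the remaining set be an active position $R$ of level $j$. By (\ref{joint}) and Lemma 2(a), any outcome that splits $R$ is dominated by forming $R$. We show by downward induction that the recursive core is non-empty exactly when $R$ is good.

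Let $R$ be good and consider the outcome $y^R$. By (\ref{joint}), a deviant set $S\ni0$ gains at most $\Phi(S)$ in total, and $\Phi(S)\le y^R(S)$. Now let $0\notin S$. If $j\ge d$, then $S$ gains nothing. If $j<d$, some possible reaction has a cartel that is not an active child, since active children have empty recursive cores. After that reaction $S$ gains at most $|S|\ve e_j<y^R(S)$. So $y^R$ is undominated.

If $R$ is not good, then $m$ firms can each secure $(1-\ve)e_j$ by leaving alone, and every firm can secure 0. By Lemma 2(d) and (\ref{many}), these claims exceed $\Phi(R)$. \qed

\subsection{Binding agreements}

We state the definition of Ray \& Vohra (1997) for transferable profits. An allocation for a partition divides the gain of each of its coalitions. If $\pi'$ is a proper refinement of $\pi$, label one piece of each coalition that has split as its \emph{residual}, and the other pieces as \emph{perpetrators}. The pair $(\pi',y')$ \emph{blocks} $(\pi,y)$ if, for some labeling:
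\begin{enumerate}[(i)]
\item $y'$ is a binding agreement for $\pi'$;
\item some perpetrator, the leader, has $y'_i>y_i$ for all its members;
\item if a non-empty set of the other perpetrators rejoin their residuals, the resulting partition has no binding agreement, and some allocation for it is blocked by $(\pi',y')$ with one of these perpetrators as leader.
\end{enumerate}
A \emph{binding agreement} is an unblocked allocation. An \emph{equilibrium partition} is one that has a binding agreement.

By Lemma A3, an allocation $y$ for $\pi$ is a binding agreement if and only if
\begin{equation}\label{eba}
y(S)\ge u(S,\pi')\quad\text{for all equilibrium proper refinements $\pi'$ and all }S\in\pi'.
\end{equation}
In a market of Lemma 1, a coalition of rigid firms meets its constraints by dividing its gain in proportion to capacity. So, by induction, a partition is an equilibrium if and only if its cartel is \emph{stable} in the following recursive sense. A cartel $R$ is stable if $\Phi(R)$ has a division $y$ such that, for every stable cartel $S\subsetneq R$,
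\begin{equation}\label{stable}
y(S)\ge\Phi(S)\qquad\text{and}\qquad y_i\ge\omega_iG(S)\ \text{ for all }i\in R\setminus S.
\end{equation}
The cartel $\{0\}$ is stable, so such a division is non-negative.

\vsp\noi\textbf{Proposition 3} \emph{Under A1--A3 it is PSPACE-complete to decide whether the grand coalition is an equilibrium partition. Moreover, it is PSPACE-hard to distinguish markets in which it is an equilibrium from markets in which every equilibrium partition has a price of at most $10/11$ of the monopoly price.}

\pf Membership in PSPACE follows as in Proposition 1(c). We apply Helly's theorem to (\ref{eba}), and each recursive call concerns a finer partition.

\vspace{0.2cm}\noi\emph{Step 1. An active position of $M$ is stable if and only if it is good.} We use downward induction on the level $j$. If $R$ is good, none of its active children is stable, and Lemma 2 shows that $y^R$ satisfies (\ref{stable}). If $R$ is not good, (\ref{stable}) requires $m$ firms to receive $(1-\ve)e_j$ each. This is impossible by Lemma 2(d) and (\ref{many}).

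\vspace{0.2cm}\noi\emph{Step 2. A larger market.} Add two rigid firms $h$ and $h'$, each of capacity $5W$. Apply Lemma 1, with total rigid capacity $11W$, to
$$\widetilde E=[3W,5W]\ \cup\ (5W+E)\ \cup\ [7W,11W].$$
Denote the new functions by $\widetilde G$ and $\widetilde\Phi$. The price is $19W-\frac12+\widetilde G$, and the monopoly price is $22W$. Below, $R$ is any cartel of $M$ and $w=\omega(R)$.

The cartel $R$ itself has $\widetilde G=\widetilde\Phi=0$. So it is stable in the new market, and it imposes only non-negativity constraints on larger cartels. Next,
$$\widetilde G(R\cup\{h\})=W+G(R),\qquad\widetilde\Phi(R\cup\{h\})=W^2+Ww+\Phi(R).$$
By induction on $|R|$, the cartel $R\cup\{h\}$ is stable if and only if $R$ is stable in $M$. Indeed, from a solution of (\ref{stable}) in $M$ we obtain a new solution by adding $W\omega_i$ for each rigid firm in $R$, adding $W^2$ for firm 0, and giving nothing to $h$. Conversely, from a new solution we transfer the payoff of $h$ to firm 0 and subtract the same amounts. The same statement holds for $h'$.

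\vspace{0.2cm}\noi\emph{Step 3. Cartels containing both new firms.} The cartels $\{0,h\}$ and $\{0,h'\}$ are stable. So $R\cup\{h,h'\}$ must pay each of its rigid firms at least $W$ per unit of capacity. What remains is
$$\Psi(w)=\widetilde\Phi(10W+w)-W(10W+w)=\frac{(3W+w)^2}4-4W^2+\frac{4W+w}2+\Phi(W).$$
Since $0\le\Phi(W)\le W/2$, we have $5W/2\le\Psi(W)\le3W$. If $R\ne N$, then $w\le W-4$ and $\Psi(w)\le 4-5W<0$. Hence the grand coalition is the only cartel containing both new firms that can be stable.

Suppose that (\ref{qss}) is true. Then $N\cup\{h\}$ and $N\cup\{h'\}$ are stable, with $\widetilde G=W+\frac12$. Each new firm must receive a further $5W/2$, and $5W>\Psi(W)$. So the grand coalition is unstable. Every stable cartel has $\widetilde G\le W+\frac12$, and every equilibrium price is at most $20W$.

Suppose that (\ref{qss}) is false. Then every stable proper cartel has $\widetilde G\le W+g_1$. Pay each rigid firm $W+g_1$ per unit of capacity. Firm 0 keeps $\Psi(W)-11Wg_1>0$. As $\widetilde\Phi(S)\le\omega(S)\widetilde G(S)$, all the constraints (\ref{stable}) hold, and the grand coalition is stable. The result follows because PSPACE is closed under complement. \qed

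\vsp\noi The profits at stake in $M$ are tiny relative to the market. Steps 2 and 3 turn them into a price difference of about 9\%. The same holds for a deviant firm's own profit.

\vsp\noi\textbf{Corollary 2} \emph{Under A1--A3, consider the highest profit of a given firm over the equilibrium partitions in which it stands alone. Given a number $B>0$, it is PSPACE-hard to distinguish whether this profit equals $B$ or is at most $\frac{11}{12}B$.}

\pf Add to the market of Step 2 one more rigid firm, of capacity $W$, and apply Lemma 1 with the same set $\widetilde E$. The stability of cartels that exclude this firm is unchanged. The highest price that they support is $24W$ if (\ref{qss}) is false, and at most $22W$ otherwise. Take $B=24W^2$. \qed

\subsection{Bargaining}

In the game of Ray \& Vohra (1999), a protocol selects a proposer among the remaining firms. The proposer names a coalition containing itself and a division of that coalition's worth, which may depend on the final partition. The other members respond in turn. If all accept, the coalition leaves. Otherwise the first firm to reject becomes the proposer, and all payoffs are discounted by $\delta$. Endless bargaining pays zero.

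We take worths to be gains, so firms keep their Cournot profits while they negotiate. Our proof depends on this normalization. An equilibrium is a stationary subgame perfect equilibrium in which proposers may randomize over finitely many proposals and responders do not randomize (see Ray \& Vohra 1999 for existence).

\vsp\noi\textbf{Proposition 4} \emph{Consider bargaining over gains in $M$, with any protocol and any $\delta\in[1/2,1)$. If (\ref{qss}) is true, the grand coalition forms at once in every equilibrium. If (\ref{qss}) is false, it never forms in any equilibrium. So predicting whether it forms is PSPACE-hard.}

\pf We begin with bounds of the kind used by Chatterjee et al.\ (1993). Fix an equilibrium and a state. Let $v(S)\ge0$ be the expected discounted gain of $S$ if it leaves now, and let $x_i\ge0$ be the expected payoff of $i$ as proposer. A responder $k$ obtains $\delta x_k$ by rejecting. A proposal that offers every responder more than this is accepted. Hence
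\begin{equation}\label{prop}
x_i\ge v(S)-\delta x(S\setminus\{i\})\qquad\text{for all }S\ni i.
\end{equation}

Suppose that $i$ makes an accepted proposal to $S$ in equilibrium. Each responder $k$ receives at least $\delta x_k$. So (\ref{prop}) is an equality, and $k$ receives exactly $\delta x_k$. Applying (\ref{prop}) to $k\in S$ gives $(1-\delta)x_k\ge v(S)-\delta x(S)=(1-\delta)x_i$. Therefore
\begin{equation}\label{acc}
\delta x(S)\le v(S),\qquad x_i\le\rho(S):=\frac{v(S)}{1+\delta(|S|-1)}\le\frac{2v(S)}{|S|}.
\end{equation}

Let $o_i\ge0$ be any upper bound on the expected payoff of $i$ after an equilibrium proposal that excludes $i$ is accepted in this state. Whoever proposes, $i$ expects at most $\max\{x_i,o_i\}$. If $i$ makes a rejected proposal in equilibrium, then $x_i\le\delta\max\{x_i,o_i\}$, and so
\begin{equation}\label{rej}
x_i\le o_i.
\end{equation}
Induction on the number of remaining firms now gives the following bound.
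\begin{itemize}
\item[$(**)$] If no coalition of the remaining firms can gain more than $\mu$ per member in any continuation, then none of these firms expects more than $2\mu$.
\end{itemize}

Let the remaining set be an active position $R$ of level $j$. We show by downward induction that $R$ forms at once if it is good, and never forms otherwise.

If $R$ is not good, then $m$ firms have $x_i\ge(1-\ve)e_j$. By Lemma 2(d) and (\ref{many}), $\delta x(R)>\Phi(R)$. So by (\ref{acc}), $R$ never forms.

Let $R$ be good. We claim that
\begin{equation}\label{best}
\rho(S)<\rho(R)\ \text{ for all }S\subsetneq R,\quad\text{and we can take }o_i<\rho(R)\ \text{ for all }i.
\end{equation}
For $j\ge d$ this follows from Lemma 2(a) and $(**)$ with $\mu=0$. Let $j<d$, $e=e_j$ and $\mu=e/(2m)$. Since $2m\le|R|\le n$, Lemma 2(d) gives $2\mu<\rho(R)\le e$.

By Lemma 2(b) and (c), if $R$ splits then each of its pieces gains at most $\mu$ per member. The only exception is a firm $i$ facing the active child $R\setminus\{i\}$, and that firm gains at most $e$. By induction, this child never forms after $i$ has left. So $\rho(S)\le2\mu$ for all $S\subsetneq R$. By $(**)$ we can take $o_i=2\mu$, unless a child $R\setminus\{i\}$ is proposed and accepted in the present state. In every case we can take $o_i=e$, so $x_i\le e$ for all $i$.

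Suppose that a child $S=R\setminus\{i\}$ is proposed and accepted. Then (\ref{acc}) and Lemma 2(c) give $\delta x(S)\le\ve e$, so $x_0\le2\ve e$. But (\ref{prop}), applied to firm 0 and $R$, gives $x_0\ge(\theta-1-2\ve)e$. This contradiction proves (\ref{best}).

By (\ref{acc})--(\ref{best}), every $x_i$ is at most $\rho(R)$. The inequality is strict if $i$ ever does anything other than make an accepted proposal to $R$. On the other hand, (\ref{prop}) gives
$$x_i\ge\Phi(R)-\delta(|R|-1)\rho(R)=\rho(R).$$
So $R$ forms at once. \qed

\section{Conclusions}

In Cournot markets with linear demand and unequal capacities, coalitional foresight is PSPACE-hard in the worst case. This holds for the pessimistic recursive core, for binding agreements and for bargaining over gains. It also holds for every belief system that separates stable from unstable cartels by a fixed difference in probability. Unless PSPACE $=$ BPP, every polynomial-time heuristic must therefore fail to make this separation in some market, even when stability is judged by that heuristic's own forecasts.

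Two questions are left open. Our markets use numbers with many digits, and the complexity for small integer data is unknown. We have also assumed that coalitions which separate never merge again, and theories with reversible agreements require a different analysis.

\section*{Appendix}

\noi\textbf{Lemma A1} \emph{Under A1--A3, every partition has unique equilibrium profits, computable in polynomial time. A merger never lowers the profit of a coalition that takes no part in it.}

\pf The argument is standard; compare Farrell \& Shapiro (1990). Let $C_S$ be the convex cost function of $S$. The first-order conditions say that, at the equilibrium price $p$, coalition $S$ produces the maximizer $q_S(p)$ of $pq-q^2/2-C_S(q)$. This function is continuous, non-decreasing and piecewise linear, with at most two breakpoints per plant. The price is the unique solution of $p+\sum_Sq_S(p)=Z$, which proves the first claim.

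Coalition $S$ runs at capacity every plant with unit cost below $p-q_S(p)$, and closes every plant with a higher cost. Suppose that $q_{S\cup S'}(p)>q_S(p)+q_{S'}(p)$. Then every plant used by $S\cup S'$ runs at capacity under $S$ or $S'$, a contradiction. So a merger cannot lower the price. Finally, the profit of $S$ equals $\max_q\{pq-q^2/2-C_S(q)\}+q_S(p)^2/2$, which is non-decreasing in $p$. \qed

\vsp\noi\textbf{Lemma A2} \emph{Given rational numbers $\lambda_i\ge0$, with $\lambda_0=0$, and $\zeta>0$, one can modify $M$ in polynomial time so that A1--A3 hold and all gains are within $\zeta$ of those in (\ref{bonus}).}

\pf Give firm 0 an additional zero-cost plant of capacity $\Omega$. Give each firm $i\neq0$ an additional plant of capacity $z_i=2\lambda_i/\Omega$ and unit cost $\Omega/2$. Put $z_0=0$ and $\bar z=z(N)$. Choose $\Omega\ge8W$ so large that $\bar z\le1$ and $3W\bar z\le\zeta$. Set $Z=3W+2\Omega+\bar z$.

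When all plants run, the price is $p_1=2W-\bar G+\Omega$, where $\bar G=1/2$. The marginal revenue of any coalition is at least $W-1-\bar z>0$, so all zero-cost plants run. The marginal revenue of a coalition without firm 0 is at least $\Omega$, so it runs its new plants. That of the cartel is at most $2W+\bar z<\Omega/2$, so it closes the plants with unit cost $\Omega/2$.

Let the cartel be $S$, with $w=\omega(S)$. If it leaves $g$ units of the original plants of firm 0 idle, its revenue is
$$(p_1+z(S)+g)(\Omega+w+\bar G-g).$$
The terms involving $g$ are those of Lemma 1, with $w-z(S)$ in place of $w$. So $g=G(w-z(S))$, and the gain of the cartel is
$$\Phi(w-z(S))+\lambda(S)+z(S)(w+2\bar G-2W).$$
Another coalition $S'$ gains
$$\big(\omega(S')+z(S')\big)\big(z(S)+G(w-z(S))\big).$$
Since $0\le G\le1/2$ and the slope of $G$ lies in $[0,1/2]$, both expressions are within $3W\bar z$ of those in (\ref{bonus}). \qed

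\vsp\noi Ray \& Vohra (1997) simplify their definition for symmetric games with positive externalities. The next lemma does so without symmetry.

\vsp\noi\textbf{Lemma A3} \emph{Under A1--A3, an allocation $y$ for $\pi$ is a binding agreement if and only if (\ref{eba}) holds.}

\pf If $y$ is blocked, the leader violates (\ref{eba}). For the converse we use induction, starting from the partition into singletons. Suppose that $y(S)<u(S,\pi')$ for some equilibrium proper refinement $\pi'$ and some $S\in\pi'$. Choose such a pair with $S$ minimal, and then with as few coalitions in $\pi'$ as possible. By Lemma A1, $S\notin\pi$.

Take a binding agreement for $\pi'$. Change it on $S$ so that each member receives $y_i$ plus an equal share of $u(S,\pi')-y(S)$, and call the result $y'$. We check (\ref{eba}) for $(\pi',y')$. Constraints on coalitions disjoint from $S$ are unaffected. Those on proper subsets of $S$ hold by the minimality of $S$. Those on $S$ hold by Lemma A1. By induction, $y'$ is a binding agreement.

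Choose a labeling in which $S$ is a perpetrator, and let $S$ be the leader. Then (i) and (ii) hold. Let $\hat\pi$ arise when some of the other perpetrators rejoin their residuals. It is a proper refinement of $\pi$ that contains $S$, and $u(S,\hat\pi)\ge u(S,\pi')$ by Lemma A1. By the choice of $\pi'$, it has no binding agreement. Since side payments are unrestricted, some allocation for $\hat\pi$ gives every member of one rejoining perpetrator less than $y'$ does. By induction on the number of rejoining perpetrators, $(\pi',y')$ blocks this allocation with that perpetrator as leader. So (iii) holds, and $y$ is blocked. \qed

\section*{References}

\begin{enumerate}[1.]
\item Chatterjee K., B. Dutta, D. Ray and K. Sengupta (1993) A noncooperative theory of coalitional bargaining, Review of Economic Studies, 60, 463-477.

\item Deng X. and C.H. Papadimitriou (1994) On the complexity of cooperative solution concepts, Mathematics of Operations Research, 19, 257-266.

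\item Farrell J. and C. Shapiro (1990) Horizontal mergers: an equilibrium analysis, American Economic Review, 80, 107-126.

\item Fearnley J. and M. Jurdzi\'nski (2015) Reachability in two-clock timed automata is PSPACE-complete, Information and Computation, 243, 26-36.

\item Greco G., E. Malizia, L. Palopoli and F. Scarcello (2011) On the complexity of core, kernel, and bargaining set, Artificial Intelligence, 175, 1877-1910.

\item Hajiaghayi M. and M. Mahdavi (2026) Sharp complexity thresholds for network Cournot competition, arXiv:2611.24931.

\item Huang C.Y. and T. Sj\"ostr\"om (2003) Consistent solutions for cooperative games with externalities, Games and Economic Behavior, 43, 196-213.

\item K\'oczy L. (2007) A recursive core for partition function form games, Theory and Decision, 63, 41-51.

\item Lekeas P.V. and G. Stamatopoulos (2014) Cooperative oligopoly games with boundedly rational firms, Annals of Operations Research, 223, 255-272; arXiv:1202.3885.

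\item Lekeas P.V. and G. Stamatopoulos (2026) Partition function form games with probabilistic beliefs, arXiv:2605.01521.

\item Maymin P.Z. (2026) Markets are competitive if and only if P $\neq$ NP, arXiv:2602.20415.

\item Ray D. and R. Vohra (1997) Equilibrium binding agreements, Journal of Economic Theory, 73, 30-78.

\item Ray D. and R. Vohra (1999) A theory of endogenous coalition structures, Games and Economic Behavior, 26, 286-336.

\item Sandholm T., K. Larson, M. Andersson, O. Shehory and F. Tohm\'e (1999) Coalition structure generation with worst case guarantees, Artificial Intelligence, 111, 209-238.

\item Stamatopoulos G. (2018) Cooperative games with externalities and probabilistic coalitional beliefs, MPRA Paper 92862.

\item Stockmeyer L.J. and A.R. Meyer (1973) Word problems requiring exponential time, Proceedings of the 5th ACM Symposium on Theory of Computing, 1-9.
\end{enumerate}

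\end{document}
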